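\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\nx}{{\circ}}
\newcommand{\pv}{{\bullet}}
\newcommand{\wnx}{\widehat{\circ}}
\newcommand{\alw}{\square}
\newcommand{\evt}{\lozenge}
\newcommand{\once}{\blacklozenge}
\newcommand{\until}{\mathbin{\mathsf U}}
\newcommand{\release}{\mathbin{\mathsf R}}
\newcommand{\since}{\mathbin{\mathsf S}}
\newcommand{\trigger}{\mathbin{\mathsf T}}
\newcommand{\ini}{\mathsf I}
\newcommand{\fin}{\mathsf F}
\newcommand{\A}{\mathcal A}
\newcommand{\Aut}{\mathfrak A}
\newcommand{\Ht}{\mathbf H}
\newcommand{\Tt}{\mathbf T}
\newcommand{\Wt}{\mathbf W}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\TELf}{\ensuremath{\mathrm{TEL}_f}}
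\newcommand{\TELo}{\ensuremath{\mathrm{TEL}_\omega}}
\newcommand{\PSp}{\ensuremath{\mathrm{PSpace}}}
\newcommand{\ESp}{\ensuremath{\mathrm{ExpSpace}}}

\title{Temporal Answer Set Programming on Infinite Traces\\ via Finite Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Answer Set Programming (ASP) on finite traces suffices to compute the stable models of propositional Temporal Equilibrium Logic on infinite traces.
Every temporal formula is translated into a disjunctive temporal logic program of linear size, with auxiliary atoms, whose finite stable models describe loops together with a proof of their stability.
Up to these atoms, the infinite stable models of the formula are exactly the limits of growing chains of finite stable models of the program.
The translation is sound at every horizon, and beyond a singly exponential threshold it finds every stable lasso at its own length.
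No polynomial-time translation has a polynomial threshold unless $\PSp=\Sigma_2^P$.
Finally, we extend the result to quantified linear temporal logic, with auxiliary free atoms but no additional quantifier alternation, at the price of one exponential in the threshold per quantifier block.
This gives sound and complete loop conditions for bounded model checking of HyperLTL sentences with a leading existential quantifier and any number of alternations.
\end{abstract}

\section{Introduction}

Many dynamic systems have no last state, and their specifications say what must happen again and again.
Temporal Equilibrium Logic \citep{survey13} gives such specifications a stable model semantics by combining the logic of Here and There with Linear Temporal Logic (LTL).
We call it \TELo, since its models are infinite traces.
For unrestricted formulas, these models are computed by building and complementing a B\"uchi automaton \citep{cabdem,survey23}.
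\citet{source} regarded infinite traces as out of reach for the solvers of Answer Set Programming (ASP), and introduced the finite-trace logic \TELf, for which such solvers can be used.
This changes the semantics.
For instance, $\alw\evt a$ has a stable model of every finite length, but no infinite one.
The question remains whether the original logic can be computed in the same way.

For classical LTL, bounded model checking provides such a method \citep{bmc,helnie}.
One searches for a \emph{lasso}, that is, a pair of finite traces $u,v$ standing for $uv^\omega$.
For stable models, this meets an obstacle.
Stability is a statement about all smaller traces, and these need not repeat with the lasso.
Comparing a lasso only with lassos of the same shape gives wrong answers at arbitrarily large horizons.
Moreover, stability is \PSp-hard even for a constant trace, whereas ASP at a fixed horizon only reaches $\Sigma_2^P$.

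We show that finite traces suffice nonetheless.
The idea is to let the time points of a finite trace serve two purposes.
They carry the lasso and, on auxiliary atoms, a list of automaton states.
The position of a state in this list is its rank in a termination argument.
That the ranks behave correctly is a universal statement about the finite trace, so it can be left to the minimality check of an ASP solver.

The resulting translation applies to all propositional formulas, with past and future operators, and has the following properties.
First, it yields a disjunctive temporal logic program of linear size.
No automaton is built explicitly or complemented.
Second, each finite stable model of this program, however short, yields infinite stable models of the formula.
Once the horizon is exponential in the size of the formula, every stable lasso of that length is obtained.
Finally, all infinite stable models, periodic or not, are characterized as limits of finite ones.
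We also give lower bounds for three features of the translation: the exponential threshold (under a complexity assumption), a rule that derives an atom in the past, and the guessed auxiliary atoms.

What makes this possible is that the passage from infinite to finite traces adds no quantifier alternation, for which ASP would have no room.
We prove that this holds at every level of quantified LTL, with a threshold that is a tower of exponentials.
As a consequence, we obtain loop conditions for HyperLTL with arbitrary alternation, a problem studied for one alternation by \citet{hsu23}.

We begin by fixing the logics and saying what it means for finite traces to represent infinite ones.
We then present the translation and its lower bounds, and turn to quantified formulas afterward.
All proofs are in the appendix.

\section{Temporal Equilibrium Logic on Finite and Infinite Traces}

Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to$, the past operators $\pv,\since,\trigger$ (previous, since, trigger), and the future operators $\nx,\until,\release$ (next, until, release).
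We abbreviate $\neg\varphi=\varphi\to\bot$, $\top=\neg\bot$, and
\begin{gather*}
\evt\varphi=\top\until\varphi,\qquad \alw\varphi=\bot\release\varphi,\qquad \once\varphi=\top\since\varphi,\\
\ini=\neg\pv\top,\qquad \fin=\neg\nx\top,\qquad \wnx\varphi=\nx\varphi\vee\fin .
\end{gather*}
The \emph{alphabet} of a formula is the set of its atoms.
Its \emph{size} $|\varphi|$ is the number of its distinct subformulas, and algorithms store equal subformulas once.

A \emph{trace} over a finite set $X$ of atoms is a nonempty sequence $w=w_0w_1\cdots$ of subsets of $X$.
Its \emph{length} $|w|$ is its number of time points, which is one more than in the convention of \citet{source}.
We write $w[i,j)$ for $w_i\cdots w_{j-1}$ and $w|_Y$ for the restriction of $w$ to $Y\subseteq X$, and call $w$ an \emph{expansion} of $w|_Y$.
By $w\models\varphi$ we mean classical LTL satisfaction at time $0$.
The operators $\pv$ and $\nx$ are false when the required time point does not exist.

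For traces of equal length, $\Ht\le\Tt$ means $H_i\subseteq T_i$ for all $i$.
Such a pair $\langle\Ht,\Tt\rangle$ satisfies an atom $a$ at $i$ if $a\in H_i$.
It satisfies $\alpha\to\beta$ at $i$ if, for both $\Ht'\in\{\Ht,\Tt\}$, the pair $\langle\Ht',\Tt\rangle$ satisfies $\beta$ or fails $\alpha$ at $i$.
All other connectives have their LTL clauses.
The pair is a \emph{model} of $\varphi$ if it satisfies $\varphi$ at $0$.

\begin{definition}[Stable model]
A trace $\Tt$ is a \emph{stable model} of $\varphi$ if $\Tt\models\varphi$ and there is no $\Ht<\Tt$ such that $\langle\Ht,\Tt\rangle$ is a model of $\varphi$.
\end{definition}

The logics \TELo{} and \TELf{} consider the infinite and the finite stable models, respectively.

Stability can be expressed classically by quantifying over atoms.
We let $w\models\exists Y\,\psi$ if some expansion of $w$ by the atoms $Y$ satisfies $\psi$, and dually for $\forall$.
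A prenex formula with $k$ alternating quantifier blocks, possibly empty, is $\Sigma_k$ if the first block is existential and $\Pi_k$ if it is universal.
Its size also counts the blocks and their atoms.
We combine prenex formulas by Boolean connectives and tacitly restore prenex form, which changes size only additively.

Let $\varphi$ have alphabet $\A$, and let $\A'=\{a'\mid a\in\A\}$ be a copy of it.
Define $a^*=a'$ and $(\alpha\to\beta)^*=(\alpha^*\to\beta^*)\wedge(\alpha\to\beta)$, and let $*$ commute with all other connectives.
The formula
\[
U_\varphi=\neg\varphi\vee\Bigl(\varphi^*\wedge\alw\bigwedge_{a\in\A}(a'\to a)\wedge\evt\bigvee_{a\in\A}(a\wedge\neg a')\Bigr)
\]
has size $O(|\varphi|)$ and gives a known characterization \citep{cabdem,survey23}.

\begin{proposition}\label{p:sm}
A finite or infinite trace $\Tt$ over $\A$ is a stable model of $\varphi$ iff $\Tt\not\models\exists\A'\,U_\varphi$.
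\end{proposition}

As an example, take $\alw\evt a$ and the lasso $u=\emptyset$, $v=\emptyset^j\{a\}$.
The only smaller lasso of the same shape is empty everywhere and violates the formula.
Yet $uv^\omega$ is not stable, since any single occurrence of $a$ can be removed.
So letting $\exists\A'$ range over lassos of the given shape produces a false answer at every length from two on.

To state what a correct method should deliver, we use a new atom $\cut$.
A finite trace is \emph{segmented} if $\cut$ holds at its last time point and at some earlier one.
Splitting it after each $\cut$, and restricting the pieces to a given alphabet $X$, yields its \emph{segments} $u,v_1,\dots,v_m$, where $m\ge1$.

\begin{definition}[Representation]\label{d:rep}
Let $L$ be a set of infinite traces over $X$, and $K$ a set of segmented traces over some $X'\supseteq X\cup\{\cut\}$.
Then $K$ \emph{represents} $L$ \emph{with threshold} $N$ if the following hold.
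\begin{enumerate}
\item[(R1)] \emph{Soundness.} If a member of $K$ has the segments $u,v_1,\dots,v_m$, then every infinite trace $u\,v_{j_1}v_{j_2}\cdots$ belongs to $L$.
\item[(R2)] \emph{Lassos.} If $uv^\omega\in L$ and $|uv|\ge N$, then some member of $K$ has exactly the segments $u,v$.
\item[(R3)] \emph{Limits.} $\Tt\in L$ iff $\Tt=\Wt|_X$ for some infinite trace $\Wt$ over $X'$ that has infinitely many prefixes in $K$.
\end{enumerate}
\end{definition}

In particular, $K$ determines $L$, and $K$ is empty iff $L$ is.
A lasso below the threshold is covered by (R2) after unrolling its loop.

\section{Temporal Logic Programs for Infinite Traces}\label{s:programs}

Our target language is the class of \emph{temporal logic programs} of \citet{source}.
Such a program is a finite set of \emph{initial} rules $B\to A$, \emph{dynamic} rules $\wnx\alw(B\to A)$, and \emph{final} rules $\alw(\fin\to(B\to A))$.
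Here $B$ is a conjunction and $A$ a disjunction of literals $a$ or $\neg a$, and dynamic rules may also use $\pv a$ and $\neg\pv a$.
The three kinds of rules apply at the first time point, at all later ones, and at the last one.
A rule is \emph{present-centered} if $\pv$ does not occur in $A$.
The size of a program is its number of literal occurrences.

\begin{theorem}[Finite representation]\label{t:main}
From a formula $\varphi$ of size $n$, one can compute in polynomial time a temporal logic program $P_\varphi$ of size $O(n)$ whose finite stable models represent the infinite stable models of $\varphi$ with threshold $2^{O(n)}$.
All rules of $P_\varphi$ except one are present-centered.
\end{theorem}

The construction starts from the usual tableau for LTL \citep{lpz,burch}.
A \emph{symbolic automaton} over $X$ is a nondeterministic B\"uchi automaton whose states are the subsets of a set $Z$ of atoms.
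Its initial states, transitions and accepting states are given by propositional formulas $\f{Init}(Z)$, $\f{Trans}(Z,X,Z')$ and $\f{Acc}(Z)$.
Its size is $|X|+|Z|$ plus the sizes of these formulas.
For any automaton, $p\to_v q$ means that some path labeled $v$ leads from $p$ to $q$.

\begin{lemma}[Tableau]\label{l:tab}
From a formula $\psi$ of size $n$ with alphabet $X\uplus Y$, one can compute in polynomial time
\begin{enumerate}
\item[(a)] $O(n)$ initial, dynamic and final clauses of bounded width, over $X$ and $O(n)$ further atoms, such that a finite trace over $X$ satisfies $\exists Y\psi$ iff some expansion of it classically satisfies these clauses;
\item[(b)] a symbolic automaton of size $O(n)$ that accepts exactly the infinite traces over $X$ satisfying $\exists Y\psi$.
\end{enumerate}
\end{lemma}

By Proposition~\ref{p:sm}, the infinite stable models of $\varphi$ are thus the traces \emph{rejected} by a symbolic automaton $\Aut$ of linear size.
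We certify rejection by ranking the states of $\Aut$.
A ranking may be exponentially large, so we spread it over time, using atoms $z^+,z^-$ for $z\in Z$ and a separator $\f{sep}$.

\begin{definition}[Rank, certificate]\label{d:cert}
Let $w$ be a trace over $X\cup\{\cut,\f{sep}\}\cup\{z^+,z^-\mid z\in Z\}$.
A state $q\subseteq Z$ \emph{matches} time point $j$ if, for all $z\in Z$, $z^+\in w_j$ implies $z\in q$ and $z^-\in w_j$ implies $z\notin q$.
Let $\rk(q)$ be the least $i$ such that $\f{sep}\in w_i$ and $q$ matches some $j\le i$, or $\infty$ if there is no such $i$.

A segmented trace $w$ with segments $u,v_1,\dots,v_m$ is a \emph{certificate} for $\Aut$ if
\begin{enumerate}
\item[(C1)] $\rk(q)<\infty$ whenever $p\to_u q$ for an initial state $p$, and
\item[(C2)] every path $q_0,\dots,q_l$ labeled by some $v_j$ with $\rk(q_0)<\infty$ satisfies $\rk(q_l)\le\rk(q_0)$, with strict inequality if one of $q_1,\dots,q_l$ is accepting.
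\end{enumerate}
\end{definition}

For illustration, the stable models of $\evt a$ are the traces with exactly one $a$.
They are rejected by the automaton that counts occurrences of $a$ up to two and has accepting states $0$ and $2$.
For $u=\{a\}$ and $v=\emptyset$, a list with the single entry $1$ yields a certificate.
For $u=v=\emptyset$ there is none, since state $0$ would need a finite rank smaller than itself.

\begin{lemma}[Certificates]\label{l:cert}
The certificates for $\Aut$ represent the set of traces rejected by $\Aut$ with threshold $2^{|Z|}$.
More precisely, a rejected lasso $u,v$ has a certificate as soon as $|uv|$ is at least the number of states reachable from initial states by words in $uv^*$.
\end{lemma}

Next, we express Definition~\ref{d:cert} by a universal formula.
An atom $b$ selects a segment.
Tuples $\bar p,\bar q,\bar r,\bar r'$ of atoms, indexed by $Z$, describe the two ends of a path and the source and target of each of its transitions.
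An equation between tuples abbreviates a conjunction of equivalences.
We define
\begin{align*}
\f{Split}={}&\evt(\fin\wedge\cut\wedge\pv\once\cut)\\
\f{Seg}(b)={}&\evt b\wedge\alw\bigl(b\wedge\neg\pv b\to(\ini\vee\pv\cut)\wedge\neg\pv\once b\bigr)\\
&\wedge\alw\bigl(\pv b\to(b\leftrightarrow\neg\pv\cut)\bigr)\\
\f{Path}={}&\alw(\pv\top\to\bar p=\pv\bar p\wedge\bar q=\pv\bar q)\wedge\alw\bigl(b\to\f{Trans}(\bar r,X,\bar r')\bigr)\\
&\wedge\alw(b\wedge\neg\pv b\to\bar r=\bar p)\wedge\alw(b\wedge\pv b\to\bar r=\pv\bar r')\\
&\wedge\alw(b\wedge\neg\nx b\to\bar r'=\bar q)\\
\rho(\bar p)={}&\f{sep}\wedge\once\textstyle\bigwedge_{z\in Z}\bigl((z^+\to p_z)\wedge(z^-\to\neg p_z)\bigr)\\
\f{Ok}={}&\bigl(b\wedge\f{Init}(\bar p)\to\evt\rho(\bar q)\bigr)\wedge\bigl(\neg b\to\alw(\rho(\bar p)\to\once\rho(\bar q))\bigr)\\
&\wedge\bigl(\neg b\wedge\evt(b\wedge\f{Acc}(\bar r'))\to\alw(\rho(\bar p)\to\pv\once\rho(\bar q))\bigr).
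\end{align*}
Since ranks are time points, the temporal operators compare them without any arithmetic.

\begin{lemma}[Definability]\label{l:def}
A finite trace is a certificate for $\Aut$ iff it satisfies
\begin{equation}\label{e:cert}
\forall b,\bar p,\bar q,\bar r,\bar r'\ \bigl(\f{Split}\wedge(\f{Seg}(b)\wedge\f{Path}\to\f{Ok})\bigr).
\end{equation}
The size of this formula is linear in that of $\Aut$.
\end{lemma}

It remains to turn a universal formula $\forall Y\theta$ with free atoms $V$ into a program.
For this we use saturation \citep{eitgot}.
Take the clauses of Lemma~\ref{l:tab}(a) for $\exists Y\neg\theta$, and let $G$ be their set of further atoms.
Introduce an atom $\tilde g$ for each $g\in G$, and an atom $\f{sat}$.
For a literal $l$, a literal $l^-$ expressing its falsity is given by
\[
x^-=\neg x,\quad(\neg x)^-=x\quad(x\in V),\qquad g^-=\tilde g,\quad(\neg g)^-=g\quad(g\in G),
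\]
and in the same way with $\pv$ in front of the atoms.
The program $P(\forall Y\theta)$ consists of
\begin{align*}
&{\to x\vee\neg x},\quad {\to g\vee\tilde g},\quad \f{sat}\to g,\quad \f{sat}\to\tilde g
 &&\text{both initial and dynamic,}\\
&l_1^-\wedge\dots\wedge l_c^-\to\f{sat}
 &&\text{for each clause }l_1\vee\dots\vee l_c,\\
&\pv\f{sat}\to\f{sat},\quad\f{sat}\to\pv\f{sat}
 &&\text{dynamic,}\\
&\neg\f{sat}\to\bot&&\text{initial.}
\end{align*}
The first line ranges over $x\in V$ and $g\in G$.
Each rule in the second line is of the same kind as its clause.

\begin{lemma}[Saturation]\label{l:sat}
The finite stable models of $P(\forall Y\theta)$ are exactly the finite traces over $V$ that satisfy $\forall Y\theta$, expanded by making all other atoms true everywhere.
\end{lemma}

We let $P_\varphi$ be this program for formula~\eqref{e:cert} and the automaton of $\exists\A'U_\varphi$.
For each length $h$, the bounded translation of \citet{source}, which stamps atoms with time points, turns $P_\varphi$ into an ordinary disjunctive program of size $O(nh)$ with the same stable models.
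Running an ASP solver for increasing $h$ therefore decides \TELo{} satisfiability.

\begin{corollary}\label{c:dec}
A formula $\varphi$ of size $n$ has an infinite stable model iff $P_\varphi$ has a finite one, and then $P_\varphi$ has one of length $2^{2^{O(n)}}$.
\TELf{} satisfiability is \ESp-complete, even for programs in which only one rule is not present-centered.
\end{corollary}

Membership in \ESp{} was conjectured by \citet{source}.
It follows from the standard automata construction, and we do not claim it as new.

One may ask for a smaller threshold, for a present-centered program, or for a program that guesses nothing but the lasso.
The next result addresses these three requests in turn.

\begin{theorem}[Lower bounds]\label{t:low}
\begin{enumerate}
\item Consider a polynomial-time translation $\varphi\mapsto\Gamma_\varphi$ between formulas such that $\Gamma_\varphi$ has a finite stable model only if $\varphi$ has an infinite one.
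Suppose that $\Gamma_\varphi$ has a stable model of length at most $h(|\varphi|)$ whenever $\varphi$ has a constant infinite stable model.
If $h$ is polynomial, then $\PSp=\Sigma_2^P$.
If $h(n)=2^{n^{o(1)}}$, then $\PSp\subseteq\Sigma_2\mathrm{Time}(2^{n^\varepsilon})$ for every $\varepsilon>0$.
\item No polynomial-time translation maps each $\varphi$ to a present-centered program that has a finite stable model iff $\varphi$ has an infinite one.
\item There are formulas $\varphi_n$ of size $O(n)$, over alphabets $\A_n$, with the following property.
Let $\Gamma$ be a formula with alphabet $\A_n\uplus\{\cut\}\uplus W$, and let $[u,v]$ be the trace with segments $u,v$ over $\A_n$ in which all atoms of $W$ hold everywhere.
Suppose that, for all sufficiently long lassos, $[u,v]$ is a stable model of $\Gamma$ iff $uv^\omega$ is one of $\varphi_n$.
Then $|\Gamma|=\Omega(2^n)$.
\end{enumerate}
\end{theorem}

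Part 1 applies to every polynomial-time translation that yields a representation, with $h$ the maximum of $2$ and its threshold.

\section{Quantified Temporal Formulas}

Some questions about temporal programs involve more quantifiers than stability does.
Suppose that two programs share some visible atoms and hide the others.
Does the first have a stable model whose visible part belongs to no stable model of the second?
By Proposition~\ref{p:sm}, this is a $\Sigma_3$ sentence.
Our second main result covers all such questions.
Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

\begin{theorem}[Alternation-preserving representation]\label{t:gen}
From a $\Pi_k$ formula $\Phi$ of size $n$, where $k\ge1$, one can compute in polynomial time a $\Pi_k$ formula $\Phi^{\mathrm{fin}}$ of size $O(kn)$ with six additional free atoms.
The finite traces satisfying $\Phi^{\mathrm{fin}}$ represent the infinite traces satisfying $\Phi$ with threshold $\exp_k(O(n))$.
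All constants are independent of $k$.
\end{theorem}

A $\Sigma_{k+1}$ sentence $\exists X\Phi$ is treated by leaving $X$ free and adding the six atoms to its first block, so it keeps its number of blocks as well.

The certificates of Section~\ref{s:programs} cannot simply be nested, because an inner quantifier may need a longer loop than an outer one.
We use instead a complementation construction that can be iterated and whose effect on a whole segment has a universal definition.

\begin{definition}[Patient automaton]
A B\"uchi automaton is \emph{patient} if
\begin{enumerate}
\item[(P1)] no transition enters an initial state, and
\item[(P2)] for every accepted trace and every infinite $C\subseteq\mathbb N$, some run $q_0q_1\cdots$ on this trace has an accepting state $q_i$ for infinitely many $i\in C$.
\end{enumerate}
\end{definition}

Let $\Aut$ have states $Q$, initial states $I$ and accepting states $F$.
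The states of $\Aut^c$ are the triples $(\iota,\alpha,S)$ with $\iota,\alpha\in\{0,1\}$ and $S\subseteq Q\times Q$.
Such a state is initial if $\iota=1$ and accepting if $\alpha=1$.
Intuitively, a pair $(s,p)\in S$ stands for a run of $\Aut$ that is now in $p$ and has saved an earlier state $s$.
Put $\widehat S=S\cup\{(p,p)\mid p\in I\}$ if $\iota=1$, and $\widehat S=S$ otherwise.
For a finite trace $v$, write $(\iota,\alpha,S)\Rightarrow_v(\iota',\alpha',S')$ if $\iota'=0$ and, whenever $(s,p)\in\widehat S$ and $p\to_v q$,
\begin{equation}\label{e:comp}
(s,q)\in S',\quad\text{and if $\alpha'=1$, then $(q,q)\in S'$ and ($s\ne q$ or $q\notin F$).}
\end{equation}
The transitions of $\Aut^c$ are given by $\Rightarrow_v$ for $|v|=1$.
Let $\sigma_0=(1,0,\emptyset)$.

\begin{lemma}[Complementation]\label{l:comp}
Let $\Aut$ be patient.
\begin{enumerate}
\item[(a)] For every finite trace $v$, the relation $\to_v$ of $\Aut^c$ is $\Rightarrow_v$.
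\item[(b)] $\Aut^c$ is patient and accepts exactly the traces rejected by $\Aut$. Each of them has an accepting run from $\sigma_0$.
\item[(c)] If $\Aut$ rejects $uv^\omega$, then $\sigma_0\Rightarrow_u\sigma\Rightarrow_v\sigma$ for some accepting state $\sigma$.
\end{enumerate}
\end{lemma}

By (a), a path of $\Aut^c$ can be checked from its two ends.
Its intermediate states, for which the trace has no room, are never written down.
In this way each complementation costs exactly one quantifier block.

As an application, consider HyperLTL \citep{hyper}, in which an LTL formula is preceded by quantifiers over the infinite paths of finite Kripke structures.
We take these structures to be given by propositional formulas for their initial states and transitions.

\begin{corollary}[Loop conditions for HyperLTL]\label{c:hyper}
Consider a HyperLTL sentence with $k\ge2$ quantifier blocks, the first existential.
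Let $n$ be its size together with one Kripke structure per path variable.
For each $h\ge1$, one can compute in time polynomial in $n$ and $h$ a prenex quantified Boolean formula $B_h$ with $k$ blocks, the first existential, whose matrix is a circuit of size $O(knh)$.
The sentence holds iff some $B_h$ is true.
Every witness for the first block of a true $B_h$ yields lassos that witness the first block of the sentence.
\end{corollary}

For a sentence that starts with a universal block, applying this to the negation gives a sound and complete search for counterexamples.

\section{Discussion and conclusions}

We showed that finite-trace temporal programs of linear size capture the infinite stable models of all propositional formulas.
The earlier general method complements a B\"uchi automaton \citep{cabdem,survey23}.
Other methods avoid this by restricting the syntax.
\citet{stelp} translate splittable programs into LTL, and \citet{giordano} apply bounded model checking in ASP to a class of action theories.
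Theorem~\ref{t:main} needs no such restriction.
A reduction that only preserves satisfiability could also be obtained by encoding exponential-space computations, as in the hardness proof of \citet{bozpea}.
What the theorem adds is linear size and the preservation of models in the sense of Definition~\ref{d:rep}.

\citet{calbrix} introduced the representation of an $\omega$-regular language by a regular language of lassos.
Theorem~\ref{t:low}(3) shows that describing this language directly in \TELf{} can take exponential size.
For HyperLTL, the encoding of \citet{hsu21} allows any number of alternations but has no loops.
\citet{hsu23} add loop conditions for one alternation.
Their general method explores the universally quantified paths up to a doubly exponential bound, and their efficient methods treat invariants by simulation.
In Corollary~\ref{c:hyper}, all quantifiers share the bound $h$, every bound is sound, and the temporal formula is arbitrary.

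Several ingredients of the proofs are classical.
Ramsey's theorem is used as by \citet{buchi}.
Rankings as certificates of rejection go back to \citet{klarlund} and \citet{kupvar}, and \citet{breuers} combine Ramsey's theorem with orderings of states.
Saving a state in order to detect a cycle is due to \citet{l2s}.
The counters in the proof of Theorem~\ref{t:gen} follow \citet{stockmeyer} and \citet{svw}.
To our knowledge, the new step is to write the certificate along the time axis of the lasso itself, where it can be checked without a further alternation.

Our results have some limits.
A lasso may have many certificates, so the correspondence between models is not one-to-one.
The one rule of $P_\varphi$ that is not present-centered prevents the modular multi-shot solving of \citet{source}, although solving each horizon separately is possible.
The formula of Theorem~\ref{t:gen} has no models below its threshold, so it is mainly of theoretical interest.
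Certificates, by contrast, can be short, because one time point may describe many automaton states.
We have not implemented the translation, and it remains to be seen how short they are in applications.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{p:sm}]
Let $\Ht\le\Tt$, and expand $\Tt$ by making $a'$ true at $i$ iff $a\in H_i$.
By induction on $\alpha$, the pair $\langle\Ht,\Tt\rangle$ satisfies $\alpha$ at $i$ iff this expansion classically satisfies $\alpha^*$ at $i$.
The two conjuncts next to $\varphi^*$ in $U_\varphi$ say that $\Ht<\Tt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tab}]
Introduce an atom $z_\chi$ for every non-atomic subformula $\chi$ of $\psi$, and let $z_a=a$ for atoms.
Require that $z_\psi$ holds initially, that the Boolean connectives are respected everywhere, and that
\begin{align*}
z_{\pv\alpha}(i)&=z_\alpha(i-1),\\
z_{\alpha\since\beta}(i)&=z_\beta(i)\vee(z_\alpha(i)\wedge z_{\alpha\since\beta}(i-1)),\\
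z_{\alpha\trigger\beta}(i)&=z_\beta(i)\wedge(z_\alpha(i)\vee z_{\alpha\trigger\beta}(i-1)).
\end{align*}
A value outside the trace is false in the first two equations and true in the third.
The future operators have the same equations with $i+1$ in place of $i-1$.
Each requirement amounts to a bounded number of initial, dynamic and final clauses.
On a finite trace with given values of $X\cup Y$, induction on subformulas shows that the truth values are the only solution of the equations.
This proves (a).

On an infinite trace, drop the final clauses.
A solution gives the truth values iff $\neg z_{\alpha\until\beta}\vee z_\beta$ holds infinitely often for each subformula $\alpha\until\beta$, and $z_{\alpha\release\beta}\vee\neg z_\beta$ holds infinitely often for each subformula $\alpha\release\beta$.
A state of the automaton stores a start flag and the values of all atoms at the time point just read.
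It also has one flag for each of these recurrence conditions, recording whether it was met since the last accepting state.
A state is accepting when all recurrence flags are set.
Transitions check the initial clauses if the start flag is set and the dynamic ones otherwise, and they update the flags.
This takes size $O(n)$ and proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cert}]
\emph{Certificates imply rejection.}
Suppose that an infinite trace is split into segments, and that one rank function satisfies (C1) for the first segment and (C2) for all others.
In any run, the states at the ends of the segments then have finite, non-increasing ranks.
The rank drops with every later segment in which an accepting state is entered.
Hence the run is not accepting.
This proves (R1).

Now let $\Wt$ have infinitely many prefixes that are certificates.
Each of them ends with $\cut$, so $\Wt$ splits into infinitely many segments.
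There are finitely many states, and whether $\rk(q)=i$ depends only on the time points up to $i$.
Hence all sufficiently long prefixes have the same rank function as $\Wt$.
Every segment of $\Wt$ is a segment of such a prefix that is a certificate.
By the previous paragraph, $\Wt|_X$ is rejected.
This is one direction of (R3).

\emph{Rejection implies certificates.}
The \emph{profile} of a finite trace $v$ is the pair $(E,E')$, where $E$ is $\to_v$ and $E'\subseteq E$ contains the pairs joined by a path labeled $v$ that enters an accepting state.
Suppose that $uv_1v_2\cdots$ is rejected and that all $v_j$ have the same profile $(E,E')$.
Let $R$ be the set of states reachable from an initial state by $u$ followed by any number of $E$-steps.
No edge of $E'$ lies on a cycle of the graph $(R,E)$.
Otherwise we could reach this cycle and follow it forever, realizing the $j$th edge by a path labeled $v_j$, and obtain an accepting run.

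Order the strongly connected components of $(R,E)$ so that every edge leads to the same or an earlier component.
Edges of $E'$ then lead to strictly earlier components.
List the states of $R$, component by component, at the time points $0,\dots,|R|-1$.
A state $q$ is written as $\{z^+\mid z\in q\}\cup\{z^-\mid z\notin q\}$.
Put $\f{sep}$ at the last entry of each component and nowhere else.
The rank of $q\in R$ is then the time point at which its component ends, and all other states have rank $\infty$.
Put $\cut$ at the ends of $u,v_1,v_2,\dots$.
Every resulting prefix with segments $u,v_1,\dots,v_m$, where $m\ge1$, is a certificate if its length is at least $|R|$.

Taking $v_j=v$ proves (R2) and the refined bound.
For an arbitrary rejected trace $\Tt$, color each pair $0<i<j$ by the profile of $\Tt[i,j)$.
Ramsey's theorem gives $c_1<c_2<\cdots$ such that all pairs of these points have the same color.
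Taking $u=\Tt[0,c_1)$ and $v_j=\Tt[c_j,c_{j+1})$ proves the other direction of (R3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:def}]
$\f{Split}$ says that the trace is segmented.
$\f{Seg}(b)$ says that $b$ holds on a single interval, which starts at $0$ or after a $\cut$ and ends at the next $\cut$.
This segment is the first one iff $b$ holds at $0$.
$\f{Path}$ says that $\bar p$ and $\bar q$ are constant, and that $\bar r,\bar r'$ describe a path from $\bar p$ to $\bar q$ labeled by this interval.
Every such path arises in this way.

The first time point satisfying $\rho(\bar p)$ is $\rk(\bar p)$.
So the first conjunct of $\f{Ok}$ expresses (C1).
The formula $\alw(\rho(\bar p)\to\once\rho(\bar q))$ holds iff $\rk(\bar p)=\infty$ or $\rk(\bar q)\le\rk(\bar p)$, and replacing $\once$ by $\pv\once$ makes the inequality strict.
So the other two conjuncts express (C2).
The size bound is immediate from the definitions.
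\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sat}]
In a classical model $\Tt$ of the program, $\f{sat}$ holds initially and hence everywhere.
So all atoms outside $V$ hold everywhere.
Conversely, every such trace is a classical model.
Fix one and let $w=\Tt|_V$.

Let $\langle\Ht,\Tt\rangle$ be a model with $\Ht<\Tt$.
The rules $x\vee\neg x$ force $\Ht|_V=w$.
In $\Ht$, the atom $\f{sat}$ holds everywhere or nowhere, and the former would give $\Ht=\Tt$.
Expand $w$ by making $g$ true at $i$ iff $g\in H_i$.
If a literal $l$ is false in this expansion, then $l^-$ holds in $\langle\Ht,\Tt\rangle$, because $g\notin H_i$ implies $\tilde g\in H_i$.
A false clause would therefore force $\f{sat}$ into $\Ht$.
So all clauses hold, and $w\models\exists Y\neg\theta$.

Conversely, take an expansion of $w$ that satisfies the clauses.
Let $\Ht$ be this expansion with $\tilde g$ added wherever $g$ is false.
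Then $\f{sat}$ holds nowhere in $\Ht$, so $\Ht<\Tt$.
No body of a rule coming from a clause holds in $\langle\Ht,\Tt\rangle$, and $\neg\f{sat}$ fails because $\f{sat}\in T_0$.
The remaining rules hold by construction, so $\langle\Ht,\Tt\rangle$ is a model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:sm} and Lemma~\ref{l:tab}(b), the automaton of $\exists\A'U_\varphi$ rejects exactly the infinite stable models of $\varphi$.
By Lemma~\ref{l:cert}, its certificates represent them with threshold $2^{O(n)}$.
By Lemmas~\ref{l:def} and~\ref{l:sat}, these certificates are the finite stable models of $P_\varphi$, up to atoms that are always true.
Each step takes polynomial time and increases size by a constant factor.
The only rule that is not present-centered is $\f{sat}\to\pv\f{sat}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dec}]
The equivalence follows from (R1) and (R3).
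For any formula $\Gamma$, Lemma~\ref{l:tab}(a) applied to $U_\Gamma$ gives a nondeterministic finite automaton with $2^{O(|\Gamma|)}$ states for the finite traces that are not stable models of $\Gamma$.
Its states are a start state and the valuations of the atoms in the clauses.
The subset construction yields a deterministic automaton with $2^{2^{O(|\Gamma|)}}$ states for the stable ones.
This bounds the length of a shortest stable model.
Exploring this automaton on the fly takes nondeterministic exponential space, and Savitch's theorem gives membership in \ESp.
Existence of an infinite stable model is \ESp-hard \citep[Theorem~III.1]{bozpea}, and $\varphi\mapsto P_\varphi$ transfers this hardness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
We first describe a saturation for infinite traces.
Let $\psi$ be a formula without past operators over $X\uplus Y$, where $Y\neq\emptyset$.
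Let $\psi^+$ be its classical negation normal form, with each $\neg y$ for $y\in Y$ replaced by a new atom $\tilde y$.
With $\f{All}=\bigwedge_{y\in Y}(y\wedge\tilde y)$, put
\[
\mathrm{sat}(\psi)=\alw\bigwedge_{x\in X}(x\vee\neg x)\wedge\alw\bigwedge_{y\in Y}(y\vee\tilde y)\wedge(\psi^+\to\alw\f{All})\wedge\neg\neg\alw\f{All}.
\]
Its classical models are the traces $\Tt$ satisfying $\alw\f{All}$.
For such a trace and $\Ht<\Tt$, the pair $\langle\Ht,\Tt\rangle$ is a model iff $\Ht|_X=\Tt|_X$, each $H_i$ contains $y$ or $\tilde y$ for each $y$, and $\Ht\not\models\psi^+$.
Since $\psi^+$ is monotone in the atoms $y,\tilde y$, we may assume that each $H_i$ contains exactly one of the two.
Hence $\Tt$ is stable iff $\Tt|_X\models\forall Y\psi$.

\emph{Part 1.}
Take $X=\emptyset$.
If $\psi$ is valid on infinite traces, then $\mathrm{sat}(\psi)$ has a constant infinite stable model, and otherwise it has no infinite stable model.
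So for any $h'\ge h(|\mathrm{sat}(\psi)|)$, the formula $\psi$ is valid iff $\Gamma_{\mathrm{sat}(\psi)}$ has a stable model of length at most $h'$.
By Proposition~\ref{p:sm}, this can be tested by a $\Sigma_2$ computation in time polynomial in $|\psi|$ and $h'$.
Both claims follow, since LTL validity is \PSp-complete under polynomial-time reductions \citep{siscla}.

\emph{Part 2.}
Let $\Tt$ be a finite classical model of a present-centered program.
Suppose that $\Ht<\Tt$ differs from $\Tt$ only at time $i$.
Then $\langle\Ht,\Tt\rangle$ satisfies the rules at all other times, since their heads are evaluated as in $\Tt$ and their bodies can only hold if they hold in $\Tt$.
Given any smaller model, keep its first difference from $\Tt$ and undo all later ones.
The rules at the time of this difference are unaffected, so the result is again a model.
Thus $\Tt$ is stable iff there is no time $i$ at which $T_i$ alone can be shrunk while satisfying the rules at $i$.
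This condition only depends on $T_{i-1}$, $T_i$, and whether $i$ is first or last.
Guessing $\Tt$ step by step therefore decides satisfiability in polynomial space.
A translation as in the statement would give $\ESp\subseteq\PSp$, contrary to the space hierarchy theorem.

\emph{Part 3.}
Let $X=\{a\}$ and $Y=\{y_1,\dots,y_n\}$.
Put $c_1=\top$, $c_{i+1}=c_i\wedge y_i$, $\f{max}=c_{n+1}$ and $\f{zero}=\bigwedge_i\neg y_i$.
Let $\psi_n$ be
\[
\f{zero}\wedge\alw\bigwedge_i\bigl(\nx y_i\leftrightarrow\neg(y_i\leftrightarrow c_i)\bigr)\wedge\alw\bigl(\f{zero}\to(a\leftrightarrow(\neg\f{max}\until(\f{max}\wedge a)))\bigr).
\]
The atoms $Y$ count modulo $2^n$.
So $\exists Y\psi_n$ says that, when the trace is divided into blocks of length $2^n$, the atom $a$ has the same value at both ends of each block.
Let $\varphi_n=\mathrm{sat}(\neg\psi_n)$, which has size $O(n)$.
In the following, the atoms $y_i,\tilde y_i$ are true everywhere and omitted.

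Put $\ell=2^n-1$.
Let $u=\emptyset\cdots\emptyset$ have as length a sufficiently large multiple of $2^n$, and let $v,v'$ be traces over $\{a\}$ of length $\ell$.
Number the blocks after $u$ from $0$.
Since $2^n\equiv1\pmod\ell$, the ends of block $j$ in $u(vv')^\omega$ are position $j\bmod\ell$ of $v$ and of $v'$, in some order.
Hence this trace fails to be stable iff $v=v'$.
The nondeterministic automaton for $\Gamma$ from the proof of Corollary~\ref{c:dec} therefore accepts $[u,vv']$ iff $v=v'$.
For each $v$, choose an accepting run on $[u,vv]$.
The states of these runs after $uv$ are distinct, since otherwise two runs could be spliced.
So $2^{O(|\Gamma|)}\ge2^\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:comp}]
(a) It suffices to show that $\Rightarrow_{vv'}$ is the composition of $\Rightarrow_v$ and $\Rightarrow_{v'}$.
Let $\sigma=(\iota,\alpha,S)$.
Suppose $\sigma\Rightarrow_v\sigma'\Rightarrow_{v'}\sigma''$, and let $(s,p)\in\widehat S$ and $p\to_v r\to_{v'}q$.
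Then $(s,r)$ belongs to the relation of $\sigma'$, so \eqref{e:comp} holds for $s,q$ and $\sigma''$.
Conversely, if $\sigma\Rightarrow_{vv'}\sigma''$, then
\[
\sigma'=\bigl(0,0,\{(s,r)\mid (s,p)\in\widehat S\text{ and }p\to_v r\text{ for some }p\}\bigr)
\]
satisfies $\sigma\Rightarrow_v\sigma'\Rightarrow_{v'}\sigma''$.

(b) Condition (P1) holds by definition.
Suppose that both automata accept some trace.
Take an accepting run $(\iota_j,\alpha_j,S_j)_{j\ge0}$ of $\Aut^c$, and let $C=\{j>0\mid\alpha_j=1\}$.
By (P2), $\Aut$ has a run with $q_i=q_j\in F$ for some $i<j$ in $C$.
We have $(q_0,q_0)\in\widehat S_0$, and by induction $(q_0,q_l)\in\widehat S_l$ for all $l$.
The step into time $i$ gives $(q_i,q_i)\in S_i$, and by induction $(q_i,q_{j-1})\in S_{j-1}$.
The step into time $j$ then violates \eqref{e:comp}.

Now let $\Aut$ reject $w$, and let $C\subseteq\mathbb N$ be infinite.
By Ramsey's theorem, there is an infinite $C'\subseteq C\setminus\{0\}$ such that $\to_{w[i,j)}$ is the same relation for all $i<j$ in $C'$.
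Let $R_i$ be the set of states reachable from $I$ by $w[0,i)$, where the empty word acts as the identity.
Let $S_j$ consist of all $(s,q)$ such that $s\in R_i$ and $s\to_{w[i,j)}q$ for some $i\in C'\cup\{0\}$ with $i\le j$.
Note that $S_0$ is the relation $\widehat S$ of $\sigma_0$.
For $j>0$, put $\sigma_j=(0,\alpha_j,S_j)$, with $\alpha_j=1$ iff $j\in C'$.

We check that $\sigma_0\sigma_1\cdots$ is a run.
Let $(s,p)\in S_j$ be witnessed by $i$, and let $p\to_{w_j}q$.
Then $(s,q)\in S_{j+1}$ and $q\in R_{j+1}$.
Suppose $j+1\in C'$, so that $(q,q)\in S_{j+1}$.
If $s=q\in F$, then $s\notin I$ by (P1), and hence $i\in C'$.
By the choice of $C'$, the reachable accepting state $s$ then loops between any two consecutive points of $C'$ from $i$ on.
So $\Aut$ accepts $w$, a contradiction.
The run is accepting at all points of $C'$, which also proves (P2) for $\Aut^c$.

(c) Let $R$ be the set of states reachable from $I$ by words in $uv^*$.
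Let $S$ consist of the pairs $(s,q)$ such that either $s\in I$ and $q$ is reachable from $s$ by a word in $uv^*$, or $s\in R$ and $q$ is reachable from $s$ by a word in $v^*$.
Put $\sigma=(0,1,S)$.
The memberships required by \eqref{e:comp} hold by construction, for both steps.
In the step $\sigma_0\Rightarrow_u\sigma$, we have $s\neq q$ by (P1).
In the step $\sigma\Rightarrow_v\sigma$, the case $s=q\in F$ would give $s\notin I$ by (P1).
Then $s\in R$ and $s\to_{v^l}s$ for some $l\ge1$, so $\Aut$ would accept $uv^\omega$.
\end{proof}

For Theorem~\ref{t:gen}, we need to address the entries of a table written along a trace.
Atoms $e,r,d,d'$ form an \emph{$m$-ruler} if the following hold.
The atom $e$ is true exactly on an interval of $m4^m$ time points, which we divide into $4^m$ \emph{slots} of $m$ points.
The atom $r$ is true exactly at the first point of each slot.
Reading $d+2d'$ as a digit in base four, least significant first, the slots contain $0,1,\dots,4^m-1$ in this order.
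Thus each pair of strings in $\{0,1\}^m$ is spelled by $d,d'$ in exactly one slot.

We use the theorem of \citet{kamp}: on finite traces, every first-order property of a time point, in the language of order and finitely many atoms, is expressed by a temporal formula.
We apply it only to finitely many fixed properties, so the resulting formulas have constant size.

\begin{lemma}[Rulers]\label{l:ruler}
Let $m_1\ge3$ and $m_{j+1}=m_j4^{m_j}$.
One can compute $\Pi_{j-1}$ formulas $\f{Ruler}_j(e,r,d,d')$ and $\f{Per}_j(p)$ of size $O(m_1+j)$, in time polynomial in $m_1+j$.
On finite traces of length at least $m_j$, the first says that its atoms form an $m_j$-ruler.
The second says that $p$ has equal values at any two time points at distance $m_j$.
\end{lemma}

\begin{proof}
We use induction on $j$ and write $m=m_j$.
A \emph{window} is an interval $[i,i']$ of $m$ time points.
A \emph{window condition} says that every window satisfies $\gamma$, where $\gamma$ is a fixed Boolean combination of temporal formulas $\alpha$ evaluated at $i$ and $\beta$ evaluated at $i'$.
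Through $\nx$, it may also refer to $i'+1=i+m$.
In particular, $\f{Per}_j$ is a window condition.

For $j=1$, a window condition is expressed by $\alw(\nx^{m-1}\top\to\gamma')$, where $\gamma'$ replaces each $\beta$ by $\nx^{m-1}\beta$.
This formula is quantifier-free and has size $O(m_1)$.
For $j>1$, the windows are exactly the intervals of the $m_{j-1}$-rulers.
So we use
\[
\forall e_0,r_0,d_0,d_0'\ \bigl(\f{Ruler}_{j-1}(e_0,r_0,d_0,d_0')\to\gamma'\bigr),
\]
where $\gamma'$ replaces $\alpha$ by $\evt(e_0\wedge\neg\pv e_0\wedge\alpha)$ and $\beta$ by $\evt(e_0\wedge\neg\nx e_0\wedge\beta)$.
This formula is $\Pi_{j-1}$ and has size $|\f{Ruler}_{j-1}|+O(1)$.

It remains to express $\f{Ruler}_j$ by a fixed first-order property and one window condition.
The first-order property says that $e$ holds on a nonempty interval, that $r$ implies $e$, and that $r$ holds at the first point of $e$.
Calling the pieces into which $r$ divides the interval slots, it also says that the first slot has only digits $0$, and that a slot has only digits $3$ iff it is the last.
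Define the \emph{carry} at a point to be $1$ if all earlier digits of its slot are $3$, and $0$ otherwise.
This is first-order as well.
The window condition is the conjunction of the following.
\begin{enumerate}
\item The atom $e$ holds somewhere before $i$ or somewhere after $i'$.
\item If $i$ is the first point of $e$, then $i'$ is the last point of the first slot.
\item If $i'$ is the last point of $e$, then $r$ holds at $i$.
\item If $e$ holds at $i$ and at $i+m$, then $r$ has the same value at both, and the digit at $i+m$ is the digit at $i$ plus the carry at $i$, modulo four.
\end{enumerate}
Every $m$-ruler satisfies these requirements.
Conversely, as the trace has length at least $m$, item 1 forces $e$ to have more than $m$ points.
By items 2 and 4, slots start at every $m$th point of $e$, and by item 3 the last slot is complete.
By item 4, each slot contains the successor of the preceding number.
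The count starts at $0$ and stops at the first occurrence of $4^m-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
Write $\Phi$ as $\neg\Theta_k$, where $\Theta_1=\exists X_1\psi$ with $\psi$ quantifier-free, and $\Theta_{j+1}=\exists X_{j+1}\neg\Theta_j$.

An automaton has \emph{width} $m$ if its states are the strings in $\{0,1\}^m$, with bit $0$ marking the initial states and bit $1$ the accepting ones.
An atom $p$ \emph{holds} the state formed by its values at times $0,\dots,m-1$.
A formula $\f{Step}(b,p,q)$, in which the input atoms are also free, \emph{defines} the automaton if it has the following property.
On every finite trace of length at least $m$ in which $b$ marks a nonempty interval, the formula is true iff the input on this interval labels a path from the state held by $p$ to the state held by $q$.

For $j=1,\dots,k$, we construct a patient automaton $\Aut_j$ for $\Theta_j$ of width $m_j$, defined by a $\Sigma_j$ formula $\f{Step}_j$ of size $O(jn)$.
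Here $m_1=O(n)$ and $m_{j+1}=m_j4^{m_j}$.
Only the formulas are computed.

\emph{Base.}
Take the automaton of Lemma~\ref{l:tab}(b) for $\Theta_1$ and add three bits $\iota,\alpha,\pi$ in front of each state.
The bit $\pi$ records a visit to an accepting state that has not yet been reported by $\alpha$.
There is a transition from $(\iota,\alpha,\pi,q)$ to $(\iota',\alpha',\pi',q')$ if the old automaton has one from $q$ to $q'$ on the same input and
\[
\neg\iota',\qquad\iota\to\f{Init}(q),\qquad\alpha'\to\pi\vee\f{Acc}(q'),\qquad\pi'\leftrightarrow\bigl((\pi\vee\f{Acc}(q'))\wedge\neg\alpha'\bigr).
\]
After a time point with $\alpha=1$, the next one requires a new visit to an old accepting state.
Conversely, given an old accepting run and an infinite set $C$, we can set $\alpha=1$ at exactly those points of $C$ where this is allowed, and there are infinitely many.
So the new automaton $\Aut_1$ is patient and accepts the same traces.
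It is symbolic of size $O(n)$ and has width $m_1\ge3$.
Using the formula $\f{Path}$ for $\Aut_1$, it is defined by
\[
\f{Step}_1(b,p,q)=\exists\bar p,\bar q,\bar r,\bar r'\ \Bigl(\f{Path}\wedge\bigwedge_{i<m_1}\bigl((p_i\leftrightarrow\nx^ip)\wedge(q_i\leftrightarrow\nx^iq)\bigr)\Bigr).
\]

\emph{Complement.}
A string of length $m_{j+1}$ encodes a state $(\iota,\alpha,S)$ of $\Aut_j^c$ as follows.
Bits $0$ and $1$ are $\iota$ and $\alpha$.
Lay an $m_j$-ruler along the string, and let $(s,q)\in S$ iff the last bit of the slot that spells $s,q$ is $1$.
These positions differ from $0$ and $1$ because $m_j\ge3$, so every state has an encoding.
Give each string the transitions of the state it encodes.
This only duplicates states, so Lemma~\ref{l:comp} remains true, and we regard $\Aut_j^c$ as having width $m_{j+1}$.

Given a ruler, let $\f{In}(s,q,t)$ express the following first-order property: there is a slot on which $d$ agrees with $s$ and $d'$ agrees with $q$, and at whose last point $t$ is true.
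Define $\f{Step}_j^c(b,t,t')$ as
\[
\neg t'\wedge\forall e,r,d,d',s,p,q\ (\f{Pre}\to\f{Post}),
\]
where
\begin{align*}
\f{Pre}={}&e\wedge\f{Ruler}_j(e,r,d,d')\wedge\f{Per}_j(s)\wedge\f{Per}_j(p)\wedge\f{Per}_j(q)\\
&\wedge\f{Step}_j(b,p,q)\wedge\bigl(\f{In}(s,p,t)\vee(t\wedge p\wedge\alw(s\leftrightarrow p))\bigr),\\
\f{Post}={}&\f{In}(s,q,t')\wedge\bigl(\nx t'\to\f{In}(q,q,t')\wedge\neg(\alw(s\leftrightarrow q)\wedge\nx q)\bigr).
\end{align*}
These formulas are evaluated at time $0$, so a bare atom reads bit $0$ and $\nx$ reads bit $1$.

Consider a trace of length at least $m_{j+1}$.
It admits an $m_j$-ruler starting at $0$, and all such rulers agree on their interval.
Atoms of period $m_j$ correspond bijectively to states of $\Aut_j$, and they repeat this state in every slot.
Hence $\f{In}(s,q,t)$ says that $(s,q)$ belongs to the relation encoded by $t$.
It follows that $\f{Pre}$ ranges over all $s,p,q$ with $(s,p)\in\widehat S$ and $p\to_vq$, where $v$ is the input marked by $b$, and that $\f{Post}$ is~\eqref{e:comp}.
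By Lemma~\ref{l:comp}(a), $\f{Step}_j^c$ defines $\Aut_j^c$.
Since $\f{Pre}$ is $\Sigma_j$ and $\f{Post}$ is quantifier-free, $\f{Step}_j^c$ is $\Pi_j$.
It contains $\f{Step}_j$ once, and $j\le n$, so its size is $|\f{Step}_j|+O(n)$.

\emph{Projection.}
For $j<k$, obtain $\Aut_{j+1}$ from $\Aut_j^c$ by erasing $X_{j+1}$ from the transition labels.
This preserves (P1) and (P2), and the result accepts the traces satisfying $\Theta_{j+1}$.
It is defined by the $\Sigma_{j+1}$ formula $\f{Step}_{j+1}=\exists X_{j+1}\f{Step}_j^c$.

\emph{The formula.}
The automaton $\Aut_k^c$ accepts exactly the infinite traces satisfying $\Phi$.
Take new free atoms $\cut,t,e,r,d,d'$ and put
\[
\f{Long}=\nx^{m_1-1}\top\wedge\bigwedge_{1\le j<k}\bigl(\exists e_j,r_j,d_j,d_j'\ \f{Ruler}_j(e_j,r_j,d_j,d_j')\bigr)\wedge\f{Ruler}_k(e,r,d,d').
\]
Applying Lemma~\ref{l:ruler} to the conjuncts in turn shows that $\f{Long}$ holds iff $e,r,d,d'$ form an $m_k$-ruler.
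In this case the trace has length at least $N=m_{k+1}$.
Let $\Phi^{\mathrm{fin}}$ be the conjunction of $\f{Split}$, $\f{Long}$, $\nx t$ and
\[
\forall b\ \Bigl(\f{Seg}(b)\to\bigl(b\to\f{Step}_k^c(b,\ini,t)\bigr)\wedge\bigl(\neg b\to\f{Step}_k^c(b,t,t)\bigr)\Bigr).
\]
This formula is $\Pi_k$, has size $O(kn)$, and is computable in polynomial time.
The formula $\ini$, substituted for an atom, holds an encoding of $\sigma_0$.
So a finite trace satisfies $\Phi^{\mathrm{fin}}$ iff it is segmented, it carries an $m_k$-ruler on $e,r,d,d'$, and $t$ holds an accepting state $\sigma$ of $\Aut_k^c$ such that
\[
\sigma_0\Rightarrow_u\sigma\qquad\text{and}\qquad\sigma\Rightarrow_{v_i}\sigma\quad\text{for all later segments }v_i.
\]

Property (R1) follows by concatenating paths, and (R2) follows from Lemma~\ref{l:comp}(c).
For (R3), suppose that infinitely many prefixes of $\Wt$ satisfy $\Phi^{\mathrm{fin}}$.
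They all share the first $N$ time points, and hence the state $\sigma$.
So $\Aut_k^c$ has a run on the input of $\Wt$ that visits $\sigma$ after each of infinitely many segments.
Conversely, let $\Tt\models\Phi$.
By Lemma~\ref{l:comp}(b), some run from $\sigma_0$ on $\Tt$ visits an accepting state $\sigma$ infinitely often.
End a segment at each of these visits, and write an encoding of $\sigma$ and a ruler on the first $N$ time points.
Every segmented prefix of length at least $N$ then satisfies $\Phi^{\mathrm{fin}}$.
Finally, $4m_{j+1}\le2^{4m_j}$ gives $N\le\exp_k(4m_1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:hyper}]
Give each path variable its own copy $Y$ of the state atoms of its Kripke structure.
The paths are the traces satisfying $K(Y)=\f{Init}(Y)\wedge\alw\f{Trans}(Y,\nx Y)$.
Replace the path quantifiers by $\exists Y(K(Y)\wedge\cdots)$ and $\forall Y(K(Y)\to\cdots)$.
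In prenex form, this gives a sentence $\exists X\Phi$ of size $O(n)$, where $\Phi$ is $\Pi_{k-1}$.

Let $B_h$ have one Boolean variable for each atom of $\Phi^{\mathrm{fin}}$ and each time point below $h$.
The variables of the free atoms form the first block, and the others follow the prefix of $\Phi^{\mathrm{fin}}$.
The equations in the proof of Lemma~\ref{l:tab}(a) evaluate the matrix by a circuit of size $O(knh)$.
The witnesses of $B_h$ are thus the traces of length $h$ that satisfy $\Phi^{\mathrm{fin}}$.
By Theorem~\ref{t:gen}, such a trace exists for some $h$ iff the sentence holds, and its first two segments form a lasso satisfying $\Phi$.
\end{proof}

\end{document}
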